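\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\z}{{\boldsymbol{z}}}
\newcommand{\vbf}{{\boldsymbol{v}}}
\newcommand{\wbf}{{\boldsymbol{w}}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\KL}{\mathsf{KL}}
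\newcommand{\defi}{\mathsf{def}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\epsilon}{\varepsilon}

\title{The Bernoulli Theorem, Martingales, and Sequential Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing sample points adaptively can make a Rademacher average much larger. We ask when it can make one much smaller. We prove that if the paths of a tree separate every pair of functions at least as well as some fixed sample does, in the sense of truncated $\ell^2$ distances, then the expected supremum on the tree is at least a universal multiple of the expected supremum on the sample. This follows from a majorizing measure lower bound for arbitrary martingales, which removes the independence assumption from the lower bound in the Bernoulli theorem of Bednorz and Lata\l a. The proof is short and does not use that theorem. As consequences, we determine sequential Rademacher complexity and prove contraction on every tree whose paths have comparable geometry, establish a convex-order comparison for vector martingales, and find the minimax regret of a learner who chooses its own contexts under an exploration constraint.
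\end{abstract}

\noindent\textbf{Keywords:} Sequential Rademacher Complexity, Bernoulli Processes, Majorizing Measures, Martingales, Online Learning

\section{Introduction}

Much of empirical process theory rests on the principle that the size of a random process can be read off from the distances between its indices. For a real-valued class $\F$ on a set $\cZ$ and a sample $x=(x_1,\dots,x_N)$, the quantity of interest in learning theory is the Rademacher complexity
\begin{equation}
\widehat\R_N(\F,x)=\ee\Big[\sup_{f\in\F}\frac1N\sum_{i=1}^N\epsilon_if(x_i)\Big],
\end{equation}
where the $\epsilon_i$ are independent uniform signs. With Gaussian multipliers, Euclidean distances determine this quantity up to constants through majorizing measures \citep{fernique,tal87}. With signs, a single large coordinate has only a bounded effect, and one needs the truncated distances
\begin{equation}\label{eq:trunc}
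\sum_{i=1}^N\min\big\{(f(x_i)-g(x_i))^2,\delta^2\big\},\qquad\delta>0.
\end{equation}
That these suffice is one form of the Bernoulli theorem, conjectured by Talagrand and proved by \citet{bl}; see \citet{talbook}. It is the main input to the corresponding lower bounds for empirical and infinitely divisible processes \citep{bm}. Shorter proofs were found recently by \citet{lz} and \citet{bmm}. All of these results concern independent summands.

In online learning, the point at time $t$ may depend on the earlier signs. The sample is replaced by a $\cZ$-valued tree $\z$ of depth $n$, whose label $\z_t(\epsilon)$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$, and one studies the sequential Rademacher complexity \citep{rst}
\begin{equation}
\R_n(\F,\z)=\ee\Big[\sup_{f\in\F}\frac1n\sum_{t=1}^n\epsilon_tf(\z_t(\epsilon))\Big].
\end{equation}
Upper bounds on this quantity are well developed. Building on \citet{alon}, \citet{bdr} bound it by a majorizing measure integral whose balls depend on the path $\epsilon$, and \citet{st} give sharp horizon-independent covers. The standard lower bounds, on the other hand, construct one hard tree from a shattered one \citep{bps,rst}, and say little about a tree that is given to us. \citet{bdr} leave open both a converse to their bound and a contraction inequality on a given tree.

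Their construction treats a tree as a family of classical geometries on $\F$, one for each path. This suggests a question that appears not to have been asked: \emph{if all of these geometries are at least as large as that of one fixed sample, must the tree be at least as complex as the sample?} The answer is not obvious, because a tree sees which functions are ahead. It can postpone separating two functions until neither is a candidate for the supremum, and the points it uses need have nothing in common with the sample. Classical comparison inequalities for martingales \citep{hajek,kw} assume domination at every step, whereas here only the totals are compared. The lower bound of \citet{pz} for dependent vectors requires finite relative entropy between translates, which no discrete law has.

We answer the question affirmatively. Our contributions, in the order in which they appear, are as follows.
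\begin{enumerate}
\item If the truncated distances on a fraction $p$ of the paths dominate those in \eqref{eq:trunc}, then
\begin{equation}
n\,\R_n(\F,\z)~\gtrsim~p\cdot N\,\widehat\R_N(\F,x).
\end{equation}
On trees whose paths have comparable distances, we deduce a two-sided majorizing measure formula and a contraction inequality. We also show that the conclusion fails by a factor of order $n$ if the paths are merely isometric to the sample.

\item We prove the underlying lower bound for arbitrary martingales, with no assumption of symmetry or boundedness. In particular, a vector martingale whose truncated quadratic variations dominate those of a Rademacher series dominates a multiple of that series in the convex order.

\item We construct, by a greedy rule, a sequence of partitions that is optimal for chaining and remains hard to decode under arbitrary side information. This is the ingredient that replaces independence.

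\item We determine, up to constants, the minimax regret in online classification when the learner chooses the contexts but must distinguish hypotheses as often as a reference sample does.
\end{enumerate}

\paragraph{Notation.}
The class $\F$ is finite throughout. No constant depends on its size, so the inequalities between Rademacher complexities extend to infinite classes by taking suprema over finite subclasses. We write $a\lesssim b$ when $a\le Cb$ for a universal $C$. The index $k$ ranges over $\zz$, and $\psi_k(y)=\min\{4^ky^2,1\}$. We use repeatedly that
\begin{equation}\label{eq:psi}
\psi_k(y+y')\le2\psi_k(y)+2\psi_k(y'),\qquad\psi_k\le\psi_{k+1},\qquad\sum_k2^{-k}\psi_k(y)\le4|y|.
\end{equation}
For a real-valued tree $\vbf$, put $\T_\vbf=\sum_t\epsilon_t\vbf_t(\epsilon)$ and $\norm{\vbf(\epsilon)}^2=\sum_t\vbf_t(\epsilon)^2$. Entropy, mutual information and relative entropy are $\Ent$, $\MI$ and $\KL$, and $\nu(h)$ denotes $\int h\,d\nu$.

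\section{Truncated Distances and Lower Bounds}

We first say what it means for a path to be larger than a sample. It costs nothing to allow weighted samples.

\begin{definition}
For a finite measure $\lambda$ on $\cZ$ with $\F\subset L^2(\lambda)$, let
\begin{equation}
\varphi_k^\lambda(f,g)=\int\psi_k(f-g)\,d\lambda.
\end{equation}
We write $\lambda\preceq\lambda'$ if $\varphi_k^\lambda(f,g)\le\varphi_k^{\lambda'}(f,g)$ for all $f,g\in\F$ and all $k$. A finite sequence of points, such as a sample $x$ or a path $\z(\epsilon)$, is identified with its counting measure.
\end{definition}

For a $\{0,1\}$-valued class, $x\preceq\z(\epsilon)$ says only that any two functions disagree at least as often on the path as on the sample. The majorizing measure functional for these distances is the following.

\begin{definition}
For a probability measure $\mu$ on $\F$, let
\begin{equation}
J_\mu^\lambda(f)=\sum_k2^{-k}\log\frac1{\int e^{-\varphi_k^\lambda(f,g)}\,d\mu(g)},\qquad J_\F^\lambda=\min_\mu\max_{f\in\F}J_\mu^\lambda(f).
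\end{equation}
\end{definition}

The series converges uniformly in $\mu$, since $\varphi_k^\lambda(f,g)\le\min\{4^k\int(f-g)^2d\lambda,\lambda(\cZ)\}$ and hence
\begin{equation}\label{eq:summable}
\sum_k2^{-k}\max_{f,g}\varphi_k^\lambda(f,g)<\infty.
\end{equation}
Without truncation, $J^\lambda_\F$ is the penalized form of the majorizing measure integral used by \citet{liu}. With truncation, it is a dual form of the rate-distortion integral of \citet{lz}. Our main result for trees is that it is a lower bound.

\begin{theorem}\label{thm:tree}
Let $\z$ be a tree of depth $n$, and suppose that $\lambda\preceq\z(\epsilon)$ for at least a fraction $p>0$ of the paths $\epsilon$. Then
\begin{equation}
p\,J_\F^\lambda~\lesssim~n\,\R_n(\F,\z).
\end{equation}
\end{theorem}

The next two sections explain the proof, which is completed in Appendix~\ref{app:main}. The matching upper bound is a routine chaining argument, given in Appendix~\ref{app:misc} along with the proofs of the other statements of this section.

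\begin{proposition}\label{prop:upper}
Let $(\vbf^f)_{f\in\F}$ be real-valued trees such that $\sum_t\psi_k(\vbf^f_t(\epsilon)-\vbf^g_t(\epsilon))\le\varphi_k^\lambda(f,g)$ for all $\epsilon,k,f,g$. Then for every $\mu$, and every random $\theta\in\F$ jointly distributed with $\epsilon$,
\begin{equation}
\ee\,\T_{\vbf^\theta}~\lesssim~\ee\,J_\mu^\lambda(\theta).
\end{equation}
In particular, $\ee\max_f\T_{\vbf^f}\lesssim J_\F^\lambda$.
\end{proposition}

Applied to the constant tree with labels $x$, this gives $N\widehat\R_N(\F,x)\lesssim J_\F^x$. Together with Theorem~\ref{thm:tree}, it answers our question.

\begin{corollary}\label{cor:comparison}
If $x\preceq\z(\epsilon)$ for at least a fraction $p$ of the paths, then $p\,N\widehat\R_N(\F,x)\lesssim n\,\R_n(\F,\z)$.
\end{corollary}

When the paths are comparable with one another, the two bounds meet, and the tree inherits the classical theory.

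\begin{corollary}\label{cor:twosided}
Let $K\ge1$, and suppose that $\lambda\preceq\z(\epsilon)\preceq K\lambda$ for every $\epsilon$. Then
\begin{equation}
J_\F^\lambda~\lesssim~n\,\R_n(\F,\z)~\lesssim~KJ_\F^\lambda,
\end{equation}
and the same bounds hold for $n\widehat\R_n(\F,\z(\epsilon))$ on each fixed path. Moreover, for every $L$-Lipschitz $\ell:\rr\to\rr$,
\begin{equation}
\R_n(\ell\circ\F,\z)~\lesssim~KL\,\R_n(\F,\z).
\end{equation}
\end{corollary}

Each feature of Corollary~\ref{cor:comparison} is needed. The factor $p$ is attained by a tree that presents $x$ in one of $1/p$ subtrees and everywhere else presents a point at which all functions vanish. Truncation is needed even for constant trees: the standard basis of $\rr^m$ and the rows of a normalized Hadamard matrix have the same Euclidean distances, but their expected suprema have orders $1$ and $\sqrt{\log m}$. Finally, the same pairs of functions must be compared on every path. If the functions may be relabelled from one path to another, then adaptivity can remove essentially all of the complexity.

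\begin{proposition}\label{prop:example}
For every $n$ there are a $[0,1]$-valued class $\F$ and a tree $\z$ such that the truncated distances on any two paths agree up to a permutation of $\F$, and $\widehat\R_n(\F,\z(\epsilon))\ge1/4$ on every path, yet $\R_n(\F,\z)\le1/n$.
\end{proposition}

Theorem~\ref{thm:tree} thus detects the geometry that the paths have in common. It is not a characterization for all trees, and in particular it does not see the additional complexity that adaptivity creates on a shattered tree.

\section{Martingales and Couplings}

The proof makes no use of the dyadic structure, so we now pass to general martingales. Let $(\cA_t)_{t=0}^n$ be a filtration with $\cA_0$ trivial. For each $f\in\F$, let $D_1(f),\dots,D_n(f)$ be integrable martingale differences, and put $M(f)=\sum_tD_t(f)$. We may use either the observed or the predictable truncated quadratic variation, so we take the larger:
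\begin{equation}
Q_k(f,g)=\max\Big\{\sum_t\psi_k\big(D_t(f)-D_t(g)\big),\ \sum_t\ee\big[\psi_k\big(D_t(f)-D_t(g)\big)\,\big|\,\cA_{t-1}\big]\Big\}.
\end{equation}
The extent to which $M$ fails to dominate $\lambda$ is measured by the deficit
\begin{equation}
\defi(\lambda,M)=\sum_k2^{-k}\,\ee\max_{f,g}\big(\varphi_k^\lambda(f,g)-Q_k(f,g)\big)_+.
\end{equation}

\begin{theorem}\label{thm:martingale}
For every probability measure $\mu$ on $\F$ there is a random $\theta$ with law $\mu$, defined on an extension of the probability space, such that
\begin{equation}\label{eq:fixedlaw}
\ee\,J_\mu^\lambda(\theta)~\lesssim~\ee\,M(\theta)+\defi(\lambda,M).
\end{equation}
Consequently,
\begin{equation}\label{eq:setlevel}
J_\F^\lambda~\lesssim~\ee\max_fM(f)+\defi(\lambda,M).
\end{equation}
If the event that $Q_k(f,g)\ge\varphi_k^\lambda(f,g)$ for all $k,f,g$ has probability at least $p>0$, then
\begin{equation}\label{eq:probp}
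p\,J_\F^\lambda~\lesssim~\ee\max_fM(f).
\end{equation}
\end{theorem}

Theorem~\ref{thm:tree} is the case $D_t(f)=\epsilon_tf(\z_t(\epsilon))$. For constant trees we recover the lower bound in the Bernoulli theorem, in the fixed-law form of \citet{lz}. If instead $D_t(f)=\epsilon_tf(Z_t)$, with $Z_t$ drawn from a history-dependent law $P_t$, then \eqref{eq:probp} applies whenever $\lambda\preceq\sum_tP_t$ with probability $p$. For independent $Z_t$, this is a version of the lower bound of \citet{bm}.

As in \citet{vh}, a comparison that holds for every law of the index gives a comparison of all convex functions.

\begin{corollary}\label{cor:convex}
Let $M=\sum_tD_t$ be a sum of martingale differences in $\rr^d$, and let $x_1,\dots,x_N\in\rr^d$. Suppose that, almost surely,
\begin{equation}
\sum_i\min\{\langle u,x_i\rangle^2,1\}\le\sum_t\min\{\langle u,D_t\rangle^2,1\}\qquad\text{for all }u\in\rr^d.
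\end{equation}
Then $\ee\,G(\sum_i\epsilon_ix_i)\le\ee\,G(CM)$ for every convex $G:\rr^d\to\rr$, where $C$ is universal.
\end{corollary}

To prove Theorem~\ref{thm:martingale}, we build $\theta$ by letting its posterior law evolve with the martingale, tilting it at each step towards the functions that have just gained. This is a localization scheme in the sense of \citet{eldan13} and \citet{ce}; see \citet{eldan22} for the use of localization to bound Gaussian suprema from below. The difficulty is that tilting spends information. Collecting gains at a fine scale may reveal the coarse location of $\theta$, after which the martingale can supply its coarse-scale variation at no cost. We therefore charge for information separately at each scale.

Call $(\cP_k)_{k\in\zz}$ a \emph{chain} if each $\cP_k$ is a partition of $\F$ refining $\cP_{k-1}$, and $\cP_k=\{\F\}$ for all small $k$. For a random $\theta\in\F$, let $\pi_k$ be the cell of $\cP_k$ that contains it. For any random element $Y$, let $\theta_k^Y$ be a conditionally independent copy of $\theta$ given $(\pi_k,Y)$.

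\begin{proposition}\label{prop:coupling}
For every $\mu$ of full support and every chain, there is a random $\theta$ with law $\mu$ such that, with $Y$ denoting the entire history $\cA_n$,
\begin{equation}\label{eq:coupling}
\sum_k2^{-k}\Big(\MI(\pi_k;Y)+\ee\,Q_k(\theta,\theta_k^Y)\Big)~\lesssim~\ee\,M(\theta).
\end{equation}
\end{proposition}

\begin{proof}[Sketch]
Given the current posterior $\nu$ and the next increment $X$, we tilt by the function $b:\F\to[-1,1]$ of mean zero that maximizes $\nu(bX)-\frac12\sum_k2^{-k}\nu\big(\ee_\nu[b|\cP_k]^2\big)$. The penalty bounds the information released about each $\pi_k$. The optimality condition writes $X$ as a sum of terms measurable with respect to the successive partitions, plus a remainder that is small in $L^1(\nu)$. This bounds the truncated variation of $X$ within cells. Details are in Appendix~\ref{app:coupling}.
\end{proof}

\section{Greedy Partitions and Side Information}

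Once $Q_k$ is replaced by $\varphi_k^\lambda$, the martingale enters the left side of \eqref{eq:coupling} only through $Y$, about which we know nothing. We need a chain for which that side is large for every $Y$. If distinct cells were well separated, Fano's inequality would suffice. However, whether separated trees capture the size of a Bernoulli process is itself posed as a problem by \citet{hww}. The next result avoids separation altogether. Write $\theta_k^0$ for a conditionally independent copy of $\theta$ given $\pi_k$ alone.

\begin{proposition}\label{prop:partitions}
For every $\lambda$ and every $\mu$ of full support there is a chain such that, for $\theta\sim\mu$ and every $Y$ jointly distributed with $\theta$,
\begin{equation}\label{eq:partitions}
\sum_k2^{-k}\Big(\Ent(\pi_k)+\ee\,\varphi_k^\lambda(\theta,\theta_k^0)\Big)~\lesssim~\sum_k2^{-k}\Big(\MI(\pi_k;Y)+\ee\,\varphi_k^\lambda(\theta,\theta_k^Y)\Big).
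\end{equation}
\end{proposition}

The left side is the cost of chaining along the partitions. The proposition says that side information cannot remove most of the distortion without revealing a comparable amount about the cells.

\begin{proof}[Sketch]
Up to a factor of two, $2^{-k}\varphi_k^\lambda$ is a squared Hilbert distance. At stage $j$ we take the orthogonal sum of these embeddings over \emph{all} $k\le j$, and refine the current partition so as to minimize the residual variance plus $2^{-j}$ times the entropy. No cell can then be profitably cut by a half-space, so the residual is subgaussian in each cell, with variance proxy of order $2^{-j}$. The total distortion is the variance of a martingale indexed by scale, and conditioning on $Y$ gives this martingale a drift. The subgaussian property bounds each step of the drift by mutual information, and it also shows that steps at distant scales are almost orthogonal. Details are in Appendix~\ref{app:partitions}.
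\end{proof}

Each stage is an instance of entropy-constrained quantization \citep{clg}. The idea of paying entropy to split a measure into concentrated pieces appears in \citet{austin} and \citet{eldan20}. What we add is the accumulation of the scales in a single Hilbert space and the almost-orthogonality argument, which together give \eqref{eq:partitions} with no loss in the number of scales.

\section{Online Learning with Chosen Contexts}

We close with an interpretation in terms of regret. Let $\F\subset\{0,1\}^\cZ$. On each of $n$ rounds, the learner chooses both a context $z_t$ and a prediction $\widehat y_t$, possibly at random, and then sees a label $y_t$ that was chosen without knowledge of $\widehat y_t$. The cumulative regret is
\begin{equation}
\mathsf{Reg}(\F)=\ee\Big[\sum_{t=1}^n\mathbf 1\{\widehat y_t\ne y_t\}-\min_{f\in\F}\sum_{t=1}^n\mathbf 1\{f(z_t)\ne y_t\}\Big].
\end{equation}
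Such a learner could keep its regret small by choosing uninformative contexts. We therefore ask it to explore as well as a reference design $x$, and measure its shortfall by
\begin{equation}
s=\max_{f,g\in\F}\Big(\#\{i:f(x_i)\ne g(x_i)\}-\#\{t:f(z_t)\ne g(z_t)\}\Big).
\end{equation}

\begin{corollary}\label{cor:online}
There is a universal $c>0$ such that, against independent uniform labels, every learner has
\begin{equation}
\mathsf{Reg}(\F)\ge c\,N\widehat\R_N(\F,x)-3\,\ee s.
\end{equation}
\end{corollary}

A learner that takes $n=N$ and presents $x$ itself can guarantee regret $N\widehat\R_N(\F,x)$ against all labels, by the minimax forecaster for static experts \citep[Chapter 8]{cbl}. Hence, over all horizons and all learners that guarantee $s=0$, the minimax regret is of order $N\widehat\R_N(\F,x)$. Redesigning the experiment in response to the labels saves at most a constant factor, for every class and every reference design.

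\appendix

\section{Proof of Proposition~\ref{prop:coupling}}\label{app:coupling}

We begin with a single step. Fix a chain. For a probability measure $\nu$ of full support on $\F$, let $E_k^\nu$ denote conditional expectation given $\cP_k$ under $\nu$.

\begin{lemma}\label{lem:step}
For every $X:\F\to\rr$ there are a function $b:\F\to[-1,1]$ with $\nu(b)=0$, and functions $\widehat X_k$ constant on the cells of $\cP_k$, such that
\begin{equation}
\sum_k2^{-k}\,\nu\Big((E^\nu_kb)^2+\psi_k(X-\widehat X_k)\Big)\le13\,\nu(bX).
\end{equation}
They can be chosen as Borel functions of $(\nu,X)$.
\end{lemma}

\begin{proof}
Let $\mathcal B=\{b:|b|\le1,\ \nu(b)=0\}$, and let $b$ maximize the concave function
\[
b\mapsto\nu(bX)-\frac12\sum_k2^{-k}\nu\big((E^\nu_kb)^2\big)
\]
over $\mathcal B$. The series converges because $E^\nu_kb=0$ for all small $k$. Put $r=X-\sum_k2^{-k}E^\nu_kb$. By the first-order condition, $\nu(br)\ge\nu(b'r)$ for all $b'\in\mathcal B$. Let $c$ be a median of $r$ under $\nu$. Some $b'\in\mathcal B$ equals $\operatorname{sign}(r-c)$ on $\{r\ne c\}$, and for this choice $\nu(b'r)=\nu(|r-c|)$. Therefore
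\begin{equation}\label{eq:gain}
\nu(bX)=\nu(br)+\sum_k2^{-k}\nu\big((E^\nu_kb)^2\big)\ge\nu(|r-c|)+\sum_k2^{-k}\nu\big((E^\nu_kb)^2\big).
\end{equation}

Define $\widehat X_k=c+\sum_{j\le k}2^{-j}E^\nu_jb$, so that $X-\widehat X_k=(r-c)+\sum_{j>k}2^{-j}E^\nu_jb$. By \eqref{eq:psi}, pointwise on $\F$,
\begin{align*}
\sum_k2^{-k}\psi_k(X-\widehat X_k)&\le8|r-c|+2\sum_k\Big(\sum_{j>k}2^{(k-j)/2}\cdot2^{-j/2}E^\nu_jb\Big)^2\\
&\le8|r-c|+12\sum_j2^{-j}(E^\nu_jb)^2.
\end{align*}
The second line is Young's convolution inequality, with $(\sum_{l\ge1}2^{-l/2})^2\le6$. Integrating and using \eqref{eq:gain} proves the inequality. For measurability, take the maximizer of least Euclidean norm and the smallest median.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Set $\nu_0=\mu$. Given an $\cA_{t-1}$-measurable $\nu_{t-1}$ of full support, apply Lemma~\ref{lem:step} to $(\nu_{t-1},D_t)$ to obtain $\cA_t$-measurable functions $b_t$ and $\widehat X_{t,k}$. Put
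\[
h_t=\tfrac14\big(b_t-\ee[b_t|\cA_{t-1}]\big),\qquad\nu_t=(1+h_t)\,\nu_{t-1}.
\]
Then $|h_t|\le\frac12$, $\nu_{t-1}(h_t)=0$ and $\ee[h_t|\cA_{t-1}]=0$. Thus $(\nu_t)$ is a martingale of probability measures of full support. Given $\cA_n$, draw $\theta$ from $\nu_n$. Its conditional law given $\cA_t$ is $\nu_t$, and in particular its law is $\mu$. We estimate the three terms of \eqref{eq:coupling} in turn.

\paragraph{The gain.} Since $\ee[D_t|\cA_{t-1}]=0$,
\begin{equation}\label{eq:a1}
\ee\,M(\theta)=\sum_t\ee\,\nu_{t-1}\big((1+h_t)D_t\big)=\frac14\sum_t\ee\,\nu_{t-1}(b_tD_t).
\end{equation}

\paragraph{The information.} Let $\nu_t^k$ be the measure induced by $\nu_t$ on the cells of $\cP_k$. By the martingale property,
\[
\MI(\pi_k;Y)=\ee\,\KL(\nu_n^k\|\nu_0^k)=\sum_t\ee\,\KL(\nu_t^k\|\nu_{t-1}^k).
\]
The density of $\nu_t^k$ with respect to $\nu_{t-1}^k$ is $1+E_k^{\nu_{t-1}}h_t$, and relative entropy is at most the $\chi^2$ divergence. The linear map $E_k^{\nu_{t-1}}$ is $\cA_{t-1}$-measurable, so it commutes with centering given $\cA_{t-1}$. As centering decreases second moments,
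\begin{equation}\label{eq:a2}
\MI(\pi_k;Y)\le\sum_t\ee\,\nu_{t-1}\big((E_k^{\nu_{t-1}}h_t)^2\big)\le\sum_t\ee\,\nu_{t-1}\big((E_k^{\nu_{t-1}}b_t)^2\big).
\end{equation}

\paragraph{The variation.} Let $u_{t,k}=\psi_k(D_t-\widehat X_{t,k})$ and $U_k=\sum_t\big(u_{t,k}+\ee[u_{t,k}|\cA_{t-1}]\big)$, which are random functions on $\F$. If $f,g$ lie in one cell of $\cP_k$, then $\widehat X_{t,k}(f)=\widehat X_{t,k}(g)$, and \eqref{eq:psi} gives $Q_k(f,g)\le2U_k(f)+2U_k(g)$. Now $\theta$ and $\theta_k^Y$ lie in one cell, and each has conditional law $\nu_n$ given $\cA_n$. Using $\nu_t\le\frac32\nu_{t-1}$, we get
\begin{equation}\label{eq:a3}
\ee\,Q_k(\theta,\theta_k^Y)\le4\,\ee\,\nu_n(U_k)=4\sum_t\ee\big[\nu_t(u_{t,k})+\nu_{t-1}(u_{t,k})\big]\le10\sum_t\ee\,\nu_{t-1}(u_{t,k}).
\end{equation}

Multiply \eqref{eq:a2} and \eqref{eq:a3} by $2^{-k}$ and sum over $k$. By Lemma~\ref{lem:step} and \eqref{eq:a1}, the left side of \eqref{eq:coupling} is at most $520\,\ee M(\theta)$.
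\end{proof}

\section{Proof of Proposition~\ref{prop:partitions}}\label{app:partitions}

We drop the superscript $\lambda$. The Gaussian kernel is positive semidefinite, so there are maps $\Phi_k$ from $\F$ to Euclidean spaces $\mathcal H_k$, centered under $\mu$, with
\[
\norm{\Phi_k(f)-\Phi_k(g)}^2=2^{-k}\int\big(1-e^{-4^k(f-g)^2}\big)\,d\lambda.
\]
For $y\ge0$ we have $\frac12\min\{y,1\}\le1-e^{-y}\le\min\{y,1\}$ and $1-e^{-4y}\le4(1-e^{-y})$. Hence
\begin{gather}
2^{-k-1}\varphi_k(f,g)\le\norm{\Phi_k(f)-\Phi_k(g)}^2\le2^{-k}\varphi_k(f,g),\label{eq:embed}\\
\norm{\Phi_k(f)-\Phi_k(g)}^2\le2\norm{\Phi_{k-1}(f)-\Phi_{k-1}(g)}^2.\label{eq:growth}
\end{gather}
Regard the $\mathcal H_k$ as orthogonal summands of a Hilbert space $\mathcal H$, and put $\Psi_j=\sum_{k\le j}\Phi_k$. By \eqref{eq:summable} these series converge, and $\norm{\Psi_j(f)}$ is bounded uniformly in $j$ and $f$. Choose $j_0$ so that $\norm{\Psi_j(f)}^2\le2^{-j_0}$ for all $j,f$. From now on we evaluate functions on $\F$ at $\theta\sim\mu$ and treat them as random variables.

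Let $\cP_j=\{\F\}$ for $j\le j_0$. For $j>j_0$, let $\cP_j$ minimize
\begin{equation}\label{eq:greedy}
\ee\norm{\Psi_j-\ee[\Psi_j|\cP]}^2+2^{-j}\Ent(\cP)
\end{equation}
over all refinements $\cP$ of $\cP_{j-1}$, including $\cP_{j-1}$ itself, where $\Ent(\cP)$ is the entropy of the cell containing $\theta$. Write $\ee_j=\ee[\,\cdot\,|\pi_j]$, and set
\[
v_k(j)=\ee\norm{\Phi_k-\ee_j\Phi_k}^2=\tfrac12\,\ee\norm{\Phi_k(\theta)-\Phi_k(\theta_j^0)}^2,\qquad V=\sum_kv_k(k)<\infty.
\]
We first show that $V$ controls the left side of \eqref{eq:partitions}.

\begin{lemma}\label{lem:cost}
We have $\sum_k2^{-k}\Ent(\pi_k)\le4V$ and $\sum_k2^{-k}\,\ee\varphi_k(\theta,\theta_k^0)\le4V$.
\end{lemma}

\begin{proof}
The second bound follows from \eqref{eq:embed}. For the first, comparing $\cP_j$ with $\cP_{j-1}$ in \eqref{eq:greedy} gives
\[
2^{-j}\Ent(\pi_j|\pi_{j-1})\le\sum_{k\le j}\big(v_k(j-1)-v_k(j)\big),
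\]
and both sides vanish for $j\le j_0$. Summing over $j$, telescoping, and applying \eqref{eq:growth}, we obtain
\[
\sum_j2^{-j}\Ent(\pi_j|\pi_{j-1})\le\sum_kv_k(k-1)\le2\sum_kv_{k-1}(k-1)=2V.
\]
It remains to use $\Ent(\pi_k)=\sum_{j\le k}\Ent(\pi_j|\pi_{j-1})$.
\end{proof}

The second consequence of minimality is that further information can remove variance only at a bounded rate.

\begin{lemma}\label{lem:transport}
There is a universal $\kappa$ such that, for every $j$ and every $W$ jointly distributed with $\theta$,
\begin{equation}\label{eq:transport}
\ee\norm{\ee[\Psi_j|\pi_j,W]-\ee_j\Psi_j}^2\le\kappa\,2^{-j}\,\MI(\theta;W|\pi_j).
\end{equation}
Moreover, there is a $j_1$ such that $\cP_j=\cP_{j_1}$ for $j\ge j_1$, and every $\Phi_k$ is constant on the cells of $\cP_{j_1}$.
\end{lemma}

\begin{proof}
Fix a cell $S$ of $\cP_j$. Let $\mu_S$ be $\mu$ conditioned on $S$, and let $R=\Psi_j-\mu_S(\Psi_j)$. We claim that for every unit vector $u$ and every $y>0$,
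\begin{equation}\label{eq:tail}
\mu_S\big(\{\langle u,R\rangle\ge y\}\big)\le\exp(1-2^jy^2).
\end{equation}
For $j\le j_0$ this holds because $\norm R^2\le2^{-j}$. For $j>j_0$, let $A\subset S$ be the set in question and let $a=\mu_S(A)$. We may assume $a>0$, and $a<1$ because $R$ is centered. Splitting $S$ into $A$ and $S\setminus A$ lowers the first term of \eqref{eq:greedy} by at least $\mu(S)\,a\norm{\mu_A(R)}^2\ge\mu(S)\,ay^2$. It raises the entropy by
\[
\mu(S)\Big(a\log\frac1a+(1-a)\log\frac1{1-a}\Big)\le\mu(S)\,a\log\frac ea.
\]
By minimality, $y^2\le2^{-j}\log(e/a)$, which is \eqref{eq:tail}.

A centered variable with subgaussian tails has a subgaussian moment generating function. Thus, for a universal $\kappa$, we have $\log\mu_S(e^{\langle u,R\rangle})\le\frac\kappa42^{-j}\norm u^2$ for all $u\in\mathcal H$. For any probability measure $\nu$ on $S$, the Donsker--Varadhan inequality gives
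\[
\langle u,\nu(R)\rangle\le\KL(\nu\|\mu_S)+\tfrac\kappa42^{-j}\norm u^2.
\]
Optimizing over $u$ yields $\norm{\nu(R)}^2\le\kappa2^{-j}\KL(\nu\|\mu_S)$. Taking $\nu$ to be the conditional law of $\theta$ given $(\pi_j,W)$ and averaging proves \eqref{eq:transport}.

The partitions stabilize because $\F$ is finite. Letting $j\to\infty$ in \eqref{eq:tail} with $u\in\mathcal H_k$ shows that $\Phi_k$ is constant on the final cells.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:partitions}]
By Lemma~\ref{lem:cost}, it suffices to bound $V$ by a multiple of the right side of \eqref{eq:partitions}. Write $\ee_j^Y=\ee[\,\cdot\,|\pi_j,Y]$, and define
\[
\Delta_j=\ee_j\Psi_{j-1}-\ee_{j-1}\Psi_{j-1},\qquad\eta_j=\ee_{j-1}^Y\Delta_j.
\]
Both vanish unless $j_0<j\le j_1$, and both have nonzero components only in the spaces $\mathcal H_k$ with $k<j$. For $l\ge k$, the $\mathcal H_k$-component of $\sum_{j>l}\Delta_j$ is $\Phi_k-\ee_l\Phi_k$. In particular, $\sum_j\Delta_j=\sum_k(\Phi_k-\ee_k\Phi_k)$. Since the $\Delta_j$ are martingale differences,
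\begin{equation}\label{eq:b1}
\sum_j\ee\norm{\Delta_j}^2=V.
\end{equation}

By the tower property, $\ee_k^Y\Phi_k-\ee_k\Phi_k$ is obtained by applying $\ee_k^Y$ to the $\mathcal H_k$-component of $\sum_j\eta_j$. The Pythagorean theorem, Jensen's inequality and \eqref{eq:embed} therefore give
\begin{align}
V&=\sum_k\ee\norm{\Phi_k-\ee_k^Y\Phi_k}^2+\sum_k\ee\norm{\ee_k^Y\Phi_k-\ee_k\Phi_k}^2\notag\\
&\le\sum_k2^{-k}\,\ee\varphi_k(\theta,\theta_k^Y)+\ee\Big\|\sum_j\eta_j\Big\|^2.\label{eq:b2}
\end{align}
For an integer $m\ge1$, to be chosen below,
\begin{equation}\label{eq:b3}
\ee\Big\|\sum_j\eta_j\Big\|^2\le(2m+1)\sum_j\ee\norm{\eta_j}^2+2\sum_i\sum_{j>i+m}\ee\langle\eta_i,\eta_j\rangle.
\end{equation}

\paragraph{Nearby scales.} Fix $j$. Draw $W$ from the conditional law of $Y$ given $\pi_j$, independently of $\theta$ given $\pi_j$. Then $(\pi_j,W)$ has the law of $(\pi_j,Y)$, and
\[
\ee[\Psi_{j-1}|\pi_{j-1},W]-\ee_{j-1}\Psi_{j-1}=\ee[\Delta_j|\pi_{j-1},W].
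\]
As $\Delta_j$ is a function of $\pi_j$, this vector has the law of $\eta_j$. Also, $\MI(\theta;W|\pi_{j-1})=\MI(\pi_j;Y|\pi_{j-1})\le\MI(\pi_j;Y)$. Lemma~\ref{lem:transport} at level $j-1$ gives
\begin{equation}\label{eq:b4}
\ee\norm{\eta_j}^2\le2\kappa\,2^{-j}\,\MI(\pi_j;Y).
\end{equation}

\paragraph{Distant scales.} Fix $i$, and let $l=i+m$. For $j>l$, the vector $\eta_i$ is a function of $(\pi_{j-1},Y)$, so $\ee\langle\eta_i,\eta_j\rangle=\ee\langle\eta_i,\Delta_j\rangle$. Since $\eta_i$ has components only in the $\mathcal H_k$ with $k<i$,
\[
\sum_{j>l}\ee\langle\eta_i,\eta_j\rangle=\ee\langle\eta_i,\Psi_l-\ee_l\Psi_l\rangle.
\]
Now let $W$ be the cell of $\cP_i$ containing the copy $\theta_{i-1}^Y$, and let $\Delta_i(W)$ be the value of $\Delta_i$ on that cell. Then $W$ has the law of $\pi_i$, and $\ee[\Delta_i(W)|\theta,Y]=\eta_i$. Hence
\begin{align*}
\ee\langle\eta_i,\Psi_l-\ee_l\Psi_l\rangle&=\ee\langle\Delta_i(W),\Psi_l-\ee_l\Psi_l\rangle\\
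&=\ee\big\langle\Delta_i(W),\ee[\Psi_l|\pi_l,W]-\ee_l\Psi_l\big\rangle\\
&\le\big(\ee\norm{\Delta_i}^2\big)^{1/2}\big(\kappa\,2^{-i-m}\Ent(\pi_i)\big)^{1/2},
\end{align*}
where we used Lemma~\ref{lem:transport} and $\MI(\theta;W|\pi_l)\le\Ent(W)=\Ent(\pi_i)$. We sum over $i$ and apply the Cauchy--Schwarz inequality, \eqref{eq:b1} and Lemma~\ref{lem:cost}:
\begin{equation}\label{eq:b5}
\sum_i\sum_{j>i+m}\ee\langle\eta_i,\eta_j\rangle\le2\sqrt\kappa\,2^{-m/2}\,V.
\end{equation}

Choose a universal $m$ with $4\sqrt\kappa\,2^{-m/2}\le\frac12$. Combining \eqref{eq:b2}--\eqref{eq:b5} gives
\[
V\le\sum_k2^{-k}\,\ee\varphi_k(\theta,\theta_k^Y)+2\kappa(2m+1)\sum_k2^{-k}\,\MI(\pi_k;Y)+\frac V2.
\]
Since $V$ is finite, the last term can be absorbed.
\end{proof}

\section{Proof of Theorems~\ref{thm:tree} and~\ref{thm:martingale}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:martingale}]
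To prove \eqref{eq:fixedlaw}, restrict $\F$ to the support of $\mu$, which can only decrease the deficit. Take the chain from Proposition~\ref{prop:partitions}, and then $\theta$ and $Y$ from Proposition~\ref{prop:coupling}. If $S$ is the cell of $\cP_k$ containing $f$, Jensen's inequality gives
\[
\log\frac1{\int e^{-\varphi^\lambda_k(f,g)}d\mu(g)}\le\log\frac1{\mu(S)}+\int\varphi^\lambda_k(f,g)\,d\mu_S(g).
\]
Averaging over $f\sim\mu$ and applying the two propositions, we obtain
\begin{align*}
\ee\,J_\mu^\lambda(\theta)&\le\sum_k2^{-k}\big(\Ent(\pi_k)+\ee\varphi_k^\lambda(\theta,\theta_k^0)\big)\lesssim\sum_k2^{-k}\big(\MI(\pi_k;Y)+\ee\varphi_k^\lambda(\theta,\theta_k^Y)\big)\\
&\le\sum_k2^{-k}\big(\MI(\pi_k;Y)+\ee\,Q_k(\theta,\theta_k^Y)\big)+\defi(\lambda,M)\lesssim\ee\,M(\theta)+\defi(\lambda,M).
\end{align*}

The map $\mu\mapsto J_\mu^\lambda(f)$ is convex and continuous. By the minimax theorem,
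\[
J_\F^\lambda=\max_\nu\min_\mu\nu(J_\mu^\lambda)\le\max_\nu\nu(J_\nu^\lambda),
\]
where $\nu$ ranges over probability measures on $\F$. Thus \eqref{eq:setlevel} follows from \eqref{eq:fixedlaw}.

For \eqref{eq:probp}, run independent copies of the martingale one after another. Stop after the first copy on which the domination event occurs, or after $r$ copies if that comes sooner, and set all later increments to zero. The result is a martingale $M^{[r]}$ of length $rn$. Copy $i$ is run with probability at most $(1-p)^{i-1}$, independently of its own outcome. Since $\ee\max_fM(f)\ge0$,
\[
\ee\max_fM^{[r]}(f)\le\sum_{i=1}^r(1-p)^{i-1}\,\ee\max_fM(f)\le\frac1p\,\ee\max_fM(f).
\]
The truncated variations of $M^{[r]}$ are at least those of any copy that was run. Therefore
\[
\defi(\lambda,M^{[r]})\le(1-p)^r\sum_k2^{-k}\max_{f,g}\varphi_k^\lambda(f,g),
\]
which tends to zero by \eqref{eq:summable}. Apply \eqref{eq:setlevel} to $M^{[r]}$ and let $r\to\infty$.
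\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
For $D_t(f)=\epsilon_tf(\z_t(\epsilon))$, both sums in the definition of $Q_k(f,g)$ equal $\varphi_k^{\z(\epsilon)}(f,g)$. The claim is then \eqref{eq:probp}.
\end{proof}

\section{Remaining Proofs}\label{app:misc}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We combine the usual device of stopping a chain separately in each coordinate \citep{talbook} with chaining by mutual information \citep{aav}.

Fix an integer $T\ge1$ and $f_0\in\F$. Given $(\theta,\epsilon)$, draw $g_k$ for $-T<k\le T$ independently, from the laws $\rho_k$ proportional to $e^{-\varphi_k^\lambda(\theta,\cdot)}\mu$. Set $g_k=f_0$ for $k\le-T$ and $g_k=g_T$ for $k>T$. Let $e_k=\ee\varphi_k^\lambda(\theta,g_k)$. Let $a_k=\ee\,\KL(\rho_k\|\mu)$ for $-T<k\le T$, and $a_k=0$ otherwise. In the first range, $a_k+e_k=-\ee\log\int e^{-\varphi_k^\lambda(\theta,g)}d\mu(g)$. By \eqref{eq:summable},
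\begin{equation}\label{eq:d1}
\sum_k2^{-k}(a_k+e_k)\le\ee\,J_\mu^\lambda(\theta)+o(1)\qquad\text{as }T\to\infty.
\end{equation}

At a fixed node, let $y$ and $y_k$ be the labels of $\vbf^\theta$ and $\vbf^{g_k}$. Let $\tau$ be the least $k$ with $|y_{k+1}-y_k|>2^{-k}$. If there is none, set $\tau=\infty$ and $y_\infty=y_T$. Define a tree $\wbf^k$ by giving this node the label $(y_{k+1}-y_k)\mathbf 1\{k<\tau\}$. Then $\wbf^k$ is determined by $(g_j)_{j\le k+1}$, and $\vbf^{f_0}+\sum_k\wbf^k$ has label $y_\tau$. We claim that
\begin{equation}\label{eq:d2}
|y-y_\tau|\le16\sum_k2^{-k}\psi_k(y-y_k).
\end{equation}
Suppose that $r=|y-y_\tau|>0$, and choose $k$ with $r/8<2^{-k}\le r/4$. If $k\le\tau$, then $|y_\tau-y_k|\le2^{1-k}\le r/2$. Hence $\psi_k(y-y_k)=1$, and the sum is at least $r/8$. If $k>\tau$, then $r\le4\cdot2^{-\tau}$. One of $|y-y_\tau|$ and $|y-y_{\tau+1}|$ exceeds $2^{-\tau-1}$, so the sum is at least $2^{-\tau-2}\ge r/16$. This proves \eqref{eq:d2}. Summing it along the path and using $\ee\T_{\vbf^{f_0}}=0$, we find
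\begin{equation}\label{eq:d3}
\ee\,\T_{\vbf^\theta}\le\sum_k\ee\,\T_{\wbf^k}+16\sum_k2^{-k}e_k.
\end{equation}

Every fixed tree $\wbf$ satisfies $\ee\exp(2^k\T_\wbf-\frac124^k\norm{\wbf(\epsilon)}^2)\le1$. By the hypothesis and \eqref{eq:psi},
\[
4^k\|\wbf^k(\epsilon)\|^2\le\varphi^\lambda_k(g_k,g_{k+1})\le2\varphi^\lambda_k(\theta,g_k)+2\varphi^\lambda_{k+1}(\theta,g_{k+1}).
\]
The Donsker--Varadhan inequality now gives
\[
2^k\,\ee\,\T_{\wbf^k}\le\MI\big(\epsilon;(g_j)_{j\le k+1}\big)+e_k+e_{k+1}\le\sum_{j\le k+1}a_j+e_k+e_{k+1}.
\]
Substituting in \eqref{eq:d3} yields $\ee\T_{\vbf^\theta}\lesssim\sum_k2^{-k}(a_k+e_k)$, and we conclude by \eqref{eq:d1}. For the last assertion, let $\theta$ be a maximizer of $\T_{\vbf^f}$ and optimize over $\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:twosided}]
By Jensen's inequality, $J_\F^{K\lambda}\le KJ_\F^\lambda$. The two-sided bounds follow from Theorem~\ref{thm:tree} and Proposition~\ref{prop:upper}, applied to $\z$ and to the constant tree given by a fixed path. For contraction, rescale so that $L=1$. The trees $\vbf^f=\ell(f(\z))$ satisfy the hypothesis of Proposition~\ref{prop:upper} with $K\lambda$ in place of $\lambda$. Hence $n\R_n(\ell\circ\F,\z)\lesssim KJ_\F^\lambda\lesssim Kn\R_n(\F,\z)$.
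\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $\cZ$ be the set of nodes, and let $\z$ label each node by itself. For $\sigma\in\{\pm1\}^n$, define $f_\sigma=(1+\vbf^\sigma)/2$, where
\[
\vbf_t^\sigma(\epsilon)=\sigma_t\,\mathbf 1\Big\{\Big|\sum_{i\le r}\sigma_i\epsilon_i\Big|<2\text{ for all }r<t\Big\}.
\]
Then $\T_{\vbf^\sigma}$ is a simple random walk stopped at $\pm2$, so $n\R_n(\F,\z)\le1$.

Fix a path $\epsilon$. Whatever the values of $\sigma$ at odd times, the choice $\sigma_{2i}=-\sigma_{2i-1}\epsilon_{2i-1}\epsilon_{2i}$ keeps the walk from stopping. Thus $\F$ realizes every $\{0,1\}$ pattern on the odd nodes of the path. Discarding the even nodes, by Jensen's inequality, gives $n\widehat\R_n(\F,\z(\epsilon))\ge n/4$.

Finally, for two paths $\epsilon,\epsilon'$, the permutation $\sigma'_t=\sigma_t\epsilon_t\epsilon'_t$ satisfies $\vbf_t^{\sigma'}(\epsilon')=\epsilon_t\epsilon'_t\vbf_t^\sigma(\epsilon)$. It therefore carries the truncated distances on one path to those on the other.
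\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
The vector $S=\sum_i\epsilon_ix_i$ takes finitely many values. Choose a subgradient $u(S)$ of $G$ at each of them. Let $\mu$ be the law of $u(S)$, and let $\F$ be its support, viewed as a class of linear functions on $\rr^d$. The hypothesis, applied to the vectors $2^k(f-g)$, shows that the martingales $\langle f,M\rangle$ have zero deficit with respect to $x$. By Proposition~\ref{prop:upper} and \eqref{eq:fixedlaw}, there is a $\theta\sim\mu$ with $\ee\langle u(S),S\rangle\le C\,\ee\langle\theta,M\rangle$. The convex conjugate $G^*$ is finite on $\F$, and
\[
\ee\,G(S)=\ee\langle u(S),S\rangle-\mu(G^*)\le\ee\big[\langle\theta,CM\rangle-G^*(\theta)\big]\le\ee\,G(CM).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
Let $\epsilon_t=2y_t-1$ and $D_t(f)=\epsilon_tf(z_t)$. These are martingale differences for the filtration generated by the play. The learner makes $n/2$ mistakes on average, and $\mathbf 1\{f(z_t)\ne y_t\}=\frac12-\epsilon_t(f(z_t)-\frac12)$. Hence $\mathsf{Reg}(\F)=\ee\max_fM(f)$. For a binary class, the truncated distance at scale $k$ is $\min\{4^k,1\}$ times the number of disagreements, so
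\[
\defi(x,M)\le\sum_k2^{-k}\min\{4^k,1\}\,\ee s=3\,\ee s.
\]
The claim follows from \eqref{eq:setlevel} and the bound $N\widehat\R_N(\F,x)\lesssim J_\F^x$.
\end{proof}

\end{document}
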